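# THE EXISTENCE OF COUNTABLY ADDITIVE MULTIPLIERS FOR SMOOTH-CONVEX PROBLEMS IS NOT A BOREL CONDITION

Claude

*Autonomous unpublished manuscript*

In [1] the Lagrange principle of Ioffe and Tikhomirov [2] was extended to infinitely many inequality constraints. The multiplier obtained there is a finitely additive measure. In applications one wants a countably additive one: a summable sequence or, for constraints indexed by time, an integrable function. For state constraints the latter means an absolutely continuous costate. Sufficient conditions are known in infinite horizon problems [3, 4], stochastic programming [5] and optimal control [6, 7]. For general infinite programs see [8, 9].

The present paper asks for a necessary and sufficient condition. Under the smoothness, convexity and codimension assumptions of [1] we give one, which runs through all countable ordinals (Theorem 1). The main results show that no condition depending in a Borel way on the data can replace it.

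- For a strongly convex linear-quadratic control problem in the plane, with a triangular control set and two state bounds that are $C^\infty$ in time and a parameter, the parameters admitting a countably additive multiplier can form *any* analytic set. It can also happen that every parameter admits one, but no Borel rule selects one (Theorem 2).
- There is a single control problem with *polynomial* data, convex in the control and containing one real parameter, for which the parameters admitting an absolutely continuous costate do not form a Borel set (Theorem 3).

Theorem 1 applies Banach's transfinite weak* derived sets [10]. Abstract subspaces and convex sets requiring arbitrarily many steps are known [11, 12]. What is new is that this happens in the maximum principle for ordinary differential equations. The coding of trees by intervals is the classical Kleene–Brouwer ordering [13]. Reading the digits of a parameter by a polynomial differential equation is an idea used in [14].

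Let $X$, $Y$ be real Banach spaces and $U$ a set. Let $(\Omega,m)$ be a probability space with a distinguished point $0$ of positive measure. For $f:X\times U\to L_\infty(\Omega)$ and $F:X\times U\to Y$ we study the problem

$$f_0(x,u)\to\inf,\qquad (x,u)\in X\times U,\tag{1}$$

$$F(x,u)=0,\tag{2}$$

$$f_i(x,u)\le0\quad\text{for almost every } i\in\Omega\setminus\{0\}.\tag{3}$$

The setting of [1] is $\Omega=\mathbf N_0$, $m(\{i\})=2^{-i-1}$. We call the problem *smooth-convex* at $(x_*,u_*)$ when the following hold.

A) The point $(x_*,u_*)$ is feasible.

B) For each fixed $u$, the maps $f(\cdot,u)$ and $F(\cdot,u)$ are continuously differentiable at $x_*$.

C) Given $x$ near $x_*$, elements $u^1,u^2\in U$ and $a\in[0,1]$, some $\bar u\in U$ satisfies

$$F(x,\bar u)=aF(x,u^1)+(1-a)F(x,u^2),\qquad f(x,\bar u)\le af(x,u^1)+(1-a)f(x,u^2).$$

We normalize $f_0(x_*,u_*)=0$, so that $f_*:=f(x_*,u_*)\le0$. The derivatives $\partial_1f$, $\partial_1F$ are taken at $(x_*,u_*)$. Put

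$$\mathcal L(x,u):=\langle\lambda,f(x,u)\rangle+\langle y^*,F(x,u)\rangle .$$

A *multiplier* is a nonzero pair $(\lambda,y^*)\in L_\infty^*\times Y^*$ such that

$$\lambda\ge0,\qquad \partial_1\mathcal L(x_*,u_*)=0,\qquad \mathcal L(x_*,u_*)=\min_{u\in U}\mathcal L(x_*,u),\qquad \langle\lambda,f_*\rangle=0.\tag{4}$$

It is *countably additive* if $\lambda\in L_1(\Omega)$.

Let $C$ consist of the pairs $(g,y)\in L_\infty\times Y$ for which there are $x\in X$, $u\in U$ and $a,a'\ge0$ with

$$g\ge\partial_1f\,x+a\big(f(x_*,u)-f_*\big)+a'f_*,\qquad y=\partial_1F\,x+aF(x_*,u).\tag{5}$$

By C), this is a convex cone. The multipliers are exactly the nonzero continuous functionals that are nonnegative on $C$. Define $K_0:=\{g:(g,0)\in C\}$. For a countable ordinal $\alpha>0$ define

$$K_\alpha:=\{g:\ \exists M\ge0\ \ \forall\delta>0\ \ \exists\beta<\alpha\ \ \exists E\subset\Omega,\ \ m(E)<\delta,\ \ g+M1_E\in K_\beta\}.\tag{6}$$

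Thus each step permits a bounded violation of the constraints on a set of arbitrarily small measure. By induction, the $K_\alpha$ are increasing convex cones containing all nonnegative functions.

**Theorem 1** *(criterion for a countably additive multiplier). Suppose that*

*a) the problem (1)–(3) is smooth-convex at $(x_*,u_*)$,*

*b) the range $L_0$ of $\partial_1F$ is closed and has finite codimension,*

*c) the projection of $C$ to $Y$ is all of $Y$.*

*Then a multiplier exists if and only if $-1\notin K_0$. A countably additive multiplier exists if and only if*

$$-1\notin K_\alpha\quad\text{for every countable ordinal }\alpha.\tag{7}$$

*If a) and b) hold but c) fails, there is a multiplier with $\lambda=0$.* □

**Proof.** *Case 1: c) fails.* The projection of $C$ is a convex cone containing $L_0$. Its image in the finite-dimensional space $Y/L_0$ is not the whole space, so it lies in a closed half-space. This gives a multiplier $(0,y^*)$.

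*Case 2: c) holds.* Now every multiplier has $\lambda\ne0$, so $\langle\lambda,1\rangle>0$, and $\lambda\ge0$ on $K_0$. If $\lambda\in L_1$, then $\langle\lambda,1_E\rangle\to0$ as $m(E)\to0$, and induction gives $\lambda\ge0$ on every $K_\alpha$. Both conditions are therefore necessary.

For sufficiency we first show that any $\lambda\ne0$ which is nonnegative on $K_0$ is part of a multiplier. Put

$$\chi(y):=\inf\{\langle\lambda,g\rangle:(g,y)\in C\}.$$

By c), $\chi<\infty$. If $(g,y),(g',-y)\in C$, then $g+g'\in K_0$, so $\chi>-\infty$. Thus $\chi$ is finite and sublinear. An estimate $\chi(y)\le\mathrm{const}\,\|y\|$ holds on $L_0$ by the open mapping theorem. It also holds on a finite-dimensional complement of $L_0$, and hence on $Y$. The Hahn–Banach theorem gives $y^*\in Y^*$ with $-y^*\le\chi$, and $(\lambda,y^*)$ is a multiplier.

If $-1\notin K_0$, then $K_0$ misses the open cone $\{g:\operatorname{ess\,sup}g<0\}$, and separation supplies such a $\lambda$.

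Assume (7), and put

$$K:=\bigcup_\alpha K_\alpha,\qquad \bar K:=\{g:g+\varepsilon\in K\text{ for all }\varepsilon>0\}.$$

Then $\bar K$ is a convex cone containing $K_0$ but not $-1$. Let $g_n\in\bar K$, $\|g_n\|_\infty\le M$ and $g_n\to g$ in $L_2$. For $\varepsilon>0$ the sets $E_n:=\{g_n>g+\varepsilon\}$ satisfy $m(E_n)\to0$ and

$$g+2\varepsilon+2M1_{E_n}\ge g_n+\varepsilon\in K .$$

Countably many countable ordinals have a countable strict upper bound, so $g+2\varepsilon\in K$ by (6). Hence $g\in\bar K$.

The intersection of $\bar K$ with each closed ball about zero in $L_\infty$ is therefore convex and closed in $L_2$. It is weakly closed in $L_2$, and so weak* closed in $L_\infty$. By the Krein–Šmulian theorem, $\bar K$ is weak* closed. Separating it from $-1$ gives the required $\lambda\in L_1$. □

We next recall the descriptive set theory that will be used [13, §§14, 25, 27, 35]. A subset of a Polish space is *analytic* if it is the projection of a Borel set in a product of Polish spaces. It is *coanalytic* if its complement is analytic. Analytic sets are preserved by countable unions, countable intersections, projections and continuous preimages.

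We write $\sigma$ for finite and $\varphi$ for infinite sequences of nonnegative integers. The extension of $\sigma$ by $k$ is $\sigma k$, and $\varphi|n$ consists of the first $n$ terms of $\varphi$.

(i) A set that is both analytic and coanalytic is Borel (Suslin).

(ii) Every analytic $S\subset[0,1]$ has the form $S=\bigcup_\varphi P_\varphi$, where $P_\varphi:=\bigcap_nP_{\varphi|n}$, the sets $P_\sigma$ are closed, $P_\emptyset=[0,1]$ and $P_{\sigma k}\subset P_\sigma$.

(iii) There are disjoint coanalytic sets $D_0,D_1\subset[0,1]$ such that no Borel set contains $D_1$ and misses $D_0$ (Novikov).

(iv) A *tree* is a nonempty set of finite sequences closed under taking initial segments. Trees form a compact metrizable space under pointwise convergence of their indicators. Those with an infinite branch form a *complete analytic* set: it is analytic, and every analytic subset of the Cantor set is a continuous preimage of it. In particular it is not Borel.

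Let $V\subset\mathbf R^2$ be the triangle with vertices $(0,0)$, $(1,-2)$, $(-2,1)$. Let $b_1,b_2\ge0$ be continuous functions on $[0,1]$ with a common zero $z$. Consider the following problem with free endpoints:

$$\begin{gathered}J(x,u):=\int_0^1\big(|x|^2+|u|^2\big)\,dt-x_1(1)-x_2(1)\to\inf,\\ \dot x=u\in V,\qquad x_j(t)\le b_j(t)\quad(j=1,2).\end{gathered}\tag{8}$$

Since $u_1+u_2\le0$ on $V$, every feasible process has

$$x_1(1)+x_2(1)\le x_1(z)+x_2(z)\le0 .$$

Hence $x=u=0$ is the unique optimal process. The constant trajectory $(-1,-1)$ satisfies Slater's condition.

Problem (8) is smooth-convex, with $x(0)\in X=\mathbf R^2$ as the smooth variable, $Y=\{0\}$, and $U$ the set of measurable controls. By continuity, the state constraints may be imposed at rational times only, or at almost every time. We call these *version Q* and *version L*. Version Q is a problem of exactly the kind treated in [1].

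Consider the Lagrange function

$$\mathcal L=\lambda_0J+\sum_{j=1}^2\int(x_j-b_j)\,d\mu_j ,$$

where $\mu_j$ are finite nonnegative Borel measures, and put $p_j(t):=\mu_j([0,t])$. Stationarity in $x(0)$ means $p_1(1)=p_2(1)=\lambda_0$. Thus $\lambda_0>0$ for every multiplier, and we take $\lambda_0=1$. For $x(0)=0$, Fubini's theorem gives

$$\mathcal L(0,u)-\mathcal L(0,0)=\int_0^1\big(|x|^2+|u|^2-\langle p,u\rangle\big)\,dt .$$

Replace $u$ by $\varepsilon u$ and let $\varepsilon\to0$. The minimum condition is then seen to be equivalent to $\langle p(t),v\rangle\le0$ for all $v\in V$ and almost all $t$. As $p$ is right-continuous, (4) becomes

$$p(1)=(1,1),\qquad p_1\le2p_2,\quad p_2\le2p_1\ \text{ on }[0,1],\qquad \operatorname{supp}\mu_j\subset\{b_j=0\}.\tag{9}$$

This is the usual maximum principle [2] for (8), and we call its solutions $p$ *costates*. One costate is given by two unit masses at $z$. A countably additive multiplier of version Q is a costate whose measures are carried by the rationals. One of version L is a costate whose measures are absolutely continuous.

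**Theorem 2** *(every analytic set occurs). Let $S\subset[0,1]$ be analytic. There are nonnegative $b_1,b_2\in C^\infty([0,1]^2)$ such that $b_1(\cdot,\theta)$ and $b_2(\cdot,\theta)$ have a common zero for each $\theta$, and the problems (8) with these bounds have the following properties.*

*a) If $\theta\in S$, both versions have a countably additive multiplier.*

*b) If $\theta\notin S$, every costate jumps at an irrational time, so neither version has one.*

*c) If $S$ is not Borel, then in either version, for every countable $\alpha$, some $\theta\notin S$ satisfies $-1\notin K_\alpha$.*

*d) For $S=[0,1]$ the bounds can be chosen so that there is no family of continuous costates $p^\theta$, $\theta\in[0,1]$, for which all the maps $\theta\mapsto p^\theta(t)$ are Borel.* □

**Proof.** *1. A system of intervals.* Enumerate the rationals as $r_0,r_1,\dots$, and put $J_\emptyset:=[0,1]$. Suppose that $J_\sigma$ is defined and $\sigma$ has length $n$. In the interior of $J_\sigma$ choose an irrational point $z_\sigma$ and disjoint nondegenerate closed intervals, ordered from left to right as

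$$J_{\sigma0}<J_{\sigma1}<J_{\sigma2}<\dots<z_\sigma<I^1_\sigma<I^2_\sigma .$$

We require that the $J_{\sigma k}$ converge to $z_\sigma$, avoid $r_n$, and have total length at most $|J_\sigma|/2$.

For each $\varphi$, the intervals $J_{\varphi|n}$ shrink to an irrational point $\tau_\varphi$. These points form a Lebesgue null set. The sets $I^j_\sigma$, $\{z_\sigma\}$, $\{\tau_\varphi\}$ are pairwise disjoint. None of them meets any of the open gaps between $z_\sigma$ and $I^1_\sigma$.

*2. The bounds.* Represent $S$ as in (ii), and put

$$A_j:=\bigcup_\sigma\big((I^j_\sigma\cup\{z_\sigma\})\times P_\sigma\big)\ \cup\ \bigcup_\varphi\big(\{\tau_\varphi\}\times P_\varphi\big).\tag{10}$$

We show that $A_j$ is closed. Take a convergent sequence in $A_j$. Each term has a finite or infinite index in (10). Start with $\sigma=\emptyset$, and suppose that infinitely many terms have indices beginning with $\sigma$. There are three possibilities.

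- Infinitely many indices equal $\sigma$. Then the limit lies in $(I^j_\sigma\cup\{z_\sigma\})\times P_\sigma$.
- The entries immediately following $\sigma$ are unbounded. Then the limit lies in $\{z_\sigma\}\times P_\sigma$.
- Infinitely many indices begin with the same $\sigma k$. Then we continue with $\sigma k$.

If the procedure never stops, it produces $\varphi$ such that the limit lies in every $J_{\varphi|n}\times P_{\varphi|n}$, hence in $\{\tau_\varphi\}\times P_\varphi$.

Every closed subset of the plane is the zero set of a nonnegative $C^\infty$ function (Whitney). Choose $b_j$ with zero set $A_j$. Then $z_\emptyset$ is a common zero for all $\theta$.

*3. Proof of a).* Let $\theta\in P_\varphi$. Choose a probability measure $\nu^j_n$ on $I^j_{\varphi|n}$: a unit mass at a rational point for version Q, and the uniform distribution for version L. Put

$$\mu_j:=\sum_{n\ge0}2^{-n-1}\nu^j_n .$$

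Let $a_n$ be the left endpoint of $I^1_{\varphi|n}$, and let $a_{-1}:=\infty$. Then $a_n\downarrow\tau_\varphi$, and $p=0$ on $[0,\tau_\varphi]$. For $a_n\le t<a_{n-1}$, both $p_1(t)$ and $p_2(t)$ lie in $[2^{-n-1},2^{-n}]$. Hence (9) holds.

*4. Proof of b).* For any $\theta$ and any costate put

$$\tau:=\inf\{t:p(t)\ne0\}.$$

By (9), the two components of $p$ vanish simultaneously. So $\tau$ is the least point of the support of each $\mu_j$, and $(\tau,\theta)\in A_1\cap A_2$. By the disjointness in step 1, either $\tau=z_\sigma$ for some $\sigma$, or

$$\tau=\tau_\varphi\quad\text{and}\quad\theta\in P_\varphi\quad\text{for some }\varphi.\tag{11}$$

In the first case, the gap to the right of $z_\sigma$ makes $\tau$ an isolated point of both supports. Thus $p$ jumps at this irrational point. If $\theta\notin S$, then (11) is impossible, and b) follows. We also record that every continuous costate satisfies (11).

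*5. Proof of c).* We claim that each set

$$G_\alpha:=\{(\theta,g):g\in K_\alpha(\theta)\}\subset[0,1]\times L_2(\Omega)$$

is analytic. The space $U$ is Polish in the $L_2$ metric, and (5) is a closed condition on $(\theta,g,x,u,a,a')$. Since $L_\infty$ is Borel in $L_2$, the claim holds for $\alpha=0$. In (6) we may restrict $M$ and $1/\delta$ to positive integers. The indicators $1_E$ form a closed subset of $L_2$, so the quantifier over $E$ is a projection. The claim follows by induction.

Consequently $\{\theta:-1\in K_\alpha(\theta)\}$ is analytic. It misses $S$, by a) and Theorem 1. If it were the whole complement of $S$, then $S$ would be Borel by (i).

*6. Proof of d).* Take $D_0,D_1$ from (iii). For $k=0,1$ represent $[0,1]\setminus D_k$ by sets $P^k_\sigma$ as in (ii). Define $P_\emptyset:=[0,1]$, $P_{k\sigma}:=P^k_\sigma$ for $k=0,1$, and $P_{k\sigma}:=\emptyset$ for $k\ge2$. Since $D_0\cap D_1=\emptyset$, this system represents $[0,1]$. Use it in step 2.

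Suppose that $p^\theta$ is a Borel family of continuous costates. The time $\tau(\theta)$ of step 4 is determined by the values at rational times, so it is a Borel function of $\theta$. Hence $B:=\{\theta:\tau(\theta)\in J_{(0)}\}$ is Borel. By (11), $\theta\in B$ implies $\theta\notin D_0$, and $\theta\notin B$ implies $\theta\notin D_1$. This contradicts (iii). □

Theorem 2 describes the possible parameter sets completely. For any continuous family of bounds as in (8), the pairs (parameter, density) satisfying (9) form a closed subset of $[0,1]\times L_1$, whose projection is analytic. Densities in $L_q$ with a fixed $q>1$ behave differently: by weak compactness, the parameters admitting them form a countable union of closed sets.

Part c) says that (7) cannot be stopped at any countable stage. Part d) applies to penalty, barrier and discretization methods. Suppose that such a method produces measures that depend in a Borel way on $\theta$ and converge weakly, for each $\theta$, to a solution of (9). For the family in d), the limit must have an atom for some $\theta$, although an absolutely continuous solution exists for every $\theta$.

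The construction above used arbitrary closed contact sets. We now obtain a non-Borel set from polynomial data. Consider

$$\begin{gathered}J(x,u)+\int_0^1Q(t,\theta,\eta,v,w)\,dt+R(\eta(1))\to\inf,\\ \dot x=u\in V,\qquad \dot\eta=v,\qquad (v,w)\in W,\qquad \eta(0)=0,\\ x_j(t)\le\big(t-\tfrac12\big)^2\eta_j(t)^2\quad(j=1,2).\end{gathered}\tag{12}$$

Here $x\in\mathbf R^2$ and $\eta\in\mathbf R^{15}$ are the states, $u,v,w$ are the controls, and $\theta$ is a parameter. Costates are again those of the usual maximum principle with measures.

**Theorem 3** *(a polynomial problem). There are a compact box $W$, real polynomials $Q$ and $R$, with $Q$ convex in $(v,w)$, and a compact set $\Theta\subset[0,1]$ such that*

*a) for every $\theta\in\Theta$, problem (12) has a unique optimal process, and all its multipliers have $\lambda_0>0$;*

*b) the set of $\theta\in\Theta$ for which this process has an absolutely continuous costate is complete analytic.*

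*In particular, the set of all real $\theta$ for which some optimal process of (12) has an absolutely continuous costate is not Borel.* □

**Proof.** We encode a tree in $\theta$. The terms $Q$ and $R$ will force $\eta_j$ to vanish, up to a null set, exactly on the intervals $I^j_\sigma$ belonging to that tree.

*1. A system on one interval.* Let $\theta\in[0,1]$. The unknowns are a real function $\rho$ and

$$Z=(q_1,q_2,n,k,r,\zeta_1,\zeta_2,\omega,\gamma)\in\mathbf R^5\times\mathbf C^4=\mathbf R^{13}.$$

We abbreviate

$$s:=nt-k,\qquad N:=n^2+k,\qquad \ell:=\ln100,\qquad d_j:=\tfrac12+(-1)^j\operatorname{Im}\gamma .$$

The system is

$$\begin{gathered}\dot n=\dot k=0,\qquad\dot\gamma=0,\qquad \dot\zeta_1=2\pi\mathrm i\,n^2\zeta_1,\qquad \dot\zeta_2=2\pi\mathrm i\,nk\,\zeta_2,\\ \dot r=-\ell nNr,\qquad r\dot\omega=\ell nN(2\pi\mathrm i\,\theta-r)\,\omega,\end{gathered}\tag{13}$$

$$n\ge1,\qquad n\rho=s(1-s),\qquad |\zeta_1-1|^2+|\zeta_2-1|^2\le200\,ns(1-s),\tag{14}$$

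$$|r-1|^2+|\omega-1|^2\le200\,Ns,\qquad |\omega-\gamma r|^2\le200\,N(1-s),\tag{15}$$

$$\operatorname{Re}\gamma\ge-\tfrac12,\qquad q_j\ge0,\qquad q_j\ge d_j,\qquad q_j(q_j-d_j)=0\quad(j=1,2).\tag{16}$$

Suppose that a locally Lipschitz solution is given on an open interval $D\subset[0,1]$, and that $\rho\to0$ at both ends. Then $n,k,\gamma$ are constant. By (14), $s$ runs from $0$ to $1$, so $D=(k/n,(k+1)/n)$. Also $\zeta_1,\zeta_2\to1$ at both ends. Therefore

$$\zeta_1=e^{2\pi\mathrm i ns},\qquad \zeta_2=e^{2\pi\mathrm i ks},$$

and $n,k$ are integers with $0\le k<n$. We call $N=n^2+k$ the *number* of $D$. Different intervals have different numbers.

By (15), $r,\omega\to1$ at the left end and $\omega-\gamma r\to0$ at the right end. Solving (13) and using (16), we get

$$r=100^{-Ns},\qquad \omega=r\,e^{2\pi\mathrm i\theta(1/r-1)},\qquad q_j=\max(d_j,0),$$

$$\gamma=\gamma_N(\theta):=e^{2\pi\mathrm i\theta(100^N-1)}.$$

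So the solution on $D$ is unique, and $\operatorname{Re}\gamma_N(\theta)\ge-\frac12$.

Conversely, let $0\le k<n$ be integers with $\operatorname{Re}\gamma_N(\theta)\ge-\frac12$. Then these formulas solve the system. Indeed, $\zeta_1,\zeta_2,r,\omega$ have modulus at most $1$. The $s$-derivatives of $\zeta_1,\zeta_2$ are bounded by $2\pi n$, and those of $r,\omega$ by $\ell(2\pi+1)N<34N$. Together with the endpoint values, this gives the inequalities in (14) and (15).

On this solution we have, with an absolute constant $c$,

$$0<\rho\le1/n,\qquad|\dot\rho|\le1,\qquad|Z|\le cn,\qquad|\dot Z|\le cn^3 .$$

Hence $\xi:=\rho^3Z$ satisfies $|\dot\xi|\le M$ and $|\xi|^2\le M\rho$, with an absolute constant $M$.

*2. A fixed partition.* The union of all the sets $I^j_\sigma$, $\{z_\sigma\}$, $\{\tau_\varphi\}$ is closed, by step 2 of the preceding proof with every $P_\sigma=[0,1]$. Its complement in $(0,1)$, together with the interiors of the $I^j_\sigma$, is an open set of full measure.

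Let $\mathcal D$ be the family of maximal open dyadic intervals in this set. They are disjoint and have total length $1$. Each lies in one $I^j_\sigma$ or misses all of them. Put

$$\kappa:=\tfrac16\sum_{D\in\mathcal D}|D|^2 .$$

*3. The polynomials.* Let $\eta:=(\xi,\rho,h)\in\mathbf R^{15}$, so that $\eta_j=\rho^3q_j$ for $j=1,2$. In (13)–(16) substitute

$$Z=\xi/\rho^3,\qquad \dot Z=(\rho\dot\xi-3\dot\rho\,\xi)/\rho^4 .$$

Multiply each relation by so high a power of $\rho$ that both sides become polynomials divisible by $\rho$. The new relations are equivalent to the old ones where $\rho>0$, and hold trivially where $\rho=0$. Add the two relations

$$|\xi|^2\le M\rho,\qquad \dot h=\rho.\tag{17}$$

We obtain finitely many polynomial equations $\Phi_l(t,\theta,\eta,\dot\eta)=0$, affine in $\dot\eta$, and polynomial inequalities $H_l(t,\theta,\eta)\ge0$. Define

$$Q:=\sum_l\Phi_l(t,\theta,\eta,v)^2+\sum_l\big(H_l(t,\theta,\eta)-w_l\big)^2,\qquad R:=\rho^2+(h-\kappa)^2 .$$

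Then $Q$ is convex in $(v,w)$. Let $W$ be given by $|v_l|\le M'$ and $0\le w_l\le M'$. Here $M'\ge M+1$ is an upper bound of all $H_l$ for $t,\theta,\rho,h\in[0,1]$ and $|\xi|^2\le M$.

*4. Encoding a tree.* For a tree $T$ define labels $c_N$, $N\ge1$, as follows. If $N$ is not the number of a member of $\mathcal D$, put $c_N:=-1$. If $N$ is the number of $D\in\mathcal D$, put

$$c_N:=\begin{cases}\ \ \mathrm i,& D\subset I^1_\sigma\text{ for some }\sigma\in T,\\ -\mathrm i,& D\subset I^2_\sigma\text{ for some }\sigma\in T,\\ \ \ 1,&\text{otherwise.}\end{cases}$$

The values of $\theta$ for which the angle between $\gamma_N(\theta)$ and $c_N$ is at most $\pi/10$ form a periodic family of closed intervals. The period is $1/(100^N-1)$, and each interval has a tenth of that length. Each therefore spans at least ten periods of the next family and contains one of its intervals.

Starting from $[0,1]$, always choose the leftmost interval of the next family contained in the current one. These intervals shrink to a point $\theta(T)$ with

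$$|\gamma_N(\theta(T))-c_N|<\tfrac12\qquad(N\ge1).\tag{18}$$

Each label depends on the membership of at most one sequence in $T$, so $T\mapsto\theta(T)$ is continuous. It is injective, since (18) determines the labels and the labels determine $T$. Thus it is a homeomorphism onto a compact set $\Theta$.

*5. The optimal process.* Fix $\theta=\theta(T)$. By (18) and step 1, the intervals carrying a solution with $\rho\to0$ at both ends are exactly the members of $\mathcal D$.

Use that solution on each $D\in\mathcal D$, put $(\xi,\rho):=0$ elsewhere, and let $h(t):=\int_0^t\rho$. The pieces of $(\xi,\rho)$ are uniformly Lipschitz and vanish at their endpoints, so $\eta$ is Lipschitz. Since $\int_D\rho=|D|^2/6$, we have $h(1)=\kappa$. With $x=u=0$, $v=\dot\eta$ and $w_l=H_l$, we obtain a feasible process of cost zero.

Every feasible process has $x_j(\frac12)\le0$. As in (8), it follows that $J\ge0$, with equality only for $x=u=0$. Since $Q,R\ge0$, our process is optimal.

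Any optimal process must have $x=u=0$, $Q=0$ almost everywhere, and $R=0$. By (17), $\rho\ge0$, and $\xi=0$ wherever $\rho=0$. Also $\rho(0)=\rho(1)=0$. By step 1, every component of $\{\rho>0\}$ belongs to $\mathcal D$ and carries the solution found there. The equality $h(1)=\kappa$ forces every member of $\mathcal D$ to occur. This determines $\eta$, and with it $v$ and $w$. So the optimal process is unique.

By (18), $q_j=0$ on $D$ exactly when $D\subset I^j_\sigma$ for some $\sigma\in T$. Therefore $b_j(t):=(t-\frac12)^2\eta_j(t)^2$ satisfies

$$\{b_j=0\}=\bigcup_{\sigma\in T}I^j_\sigma\quad\text{up to a Lebesgue null set.}\tag{19}$$

*6. The costates.* Let $p$ and $\psi$ be the costates of $x$ and $\eta$. The adjoint equation for $\psi$ is

$$d\psi=\lambda_0\,\partial_\eta Q\,dt-\sum_{j=1}^2 2\big(t-\tfrac12\big)^2\eta_j\,e_j\,d\mu_j,\qquad \psi(1)=-\lambda_0\nabla R(\eta(1)),$$

where $e_j$ are coordinate vectors. The gradients of $Q$ and $R$ vanish along the optimal process, because both are sums of squares vanishing there. The measure terms vanish because $\mu_j$ is carried by $\{b_j=0\}$. Hence $\psi=0$. The maximum condition in $(v,w)$ then holds automatically, since $Q$ takes its least value.

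The remaining conditions are those of problem (8) with the bounds $b_j$. They give $\lambda_0>0$ and, after normalization, (9). This proves a).

Finally, apply (10) with $P_\sigma=[0,1]$ for $\sigma\in T$ and $P_\sigma=\emptyset$ otherwise. The resulting contact sets agree with (19) up to null sets, so they admit the same absolutely continuous solutions of (9). By steps 3 and 4 of the proof of Theorem 2, such a solution exists if and only if $T$ has an infinite branch. Assertion b) follows from (iv). The last assertion follows by intersecting with the compact set $\Theta$. □
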